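# Distribution-free inference on linear combinations of many conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order statistics give a confidence interval for one quantile that is valid for every distribution and, at smooth distributions, asymptotically as short as the Wald interval with known density. We determine how far this extends to a linear combination of the $p$-quantiles of $J$ independent cells, such as an average conditional quantile or a stratified quantile treatment effect. Sampling is iid within cells, and every cell size is at least a fixed power of the total sample size. Coverage is required in finite samples for all distributions, while length is evaluated at densities that are smooth and positive near the quantile. For an average over $J$ cells of size $m$ with Lipschitz densities, the Wald length is attainable if and only if $J=o(m\sqrt{\log m})$. With enough smoothness (two bounded density derivatives if $J\le m^3$), the minimax expected length has exact order
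$$(Jm)^{-1/2}+J^{-1/4}m^{-3/4}(\log m)^{-1/8}.$$
We also give the order for arbitrary weights and unequal cells. The lower bound holds even when length is evaluated only at normal cells with unit variance. The constants in the attaining interval are not tuned for practice.

## 1 Introduction

Conditional quantiles are often reported through a summary across covariate cells. Examples are the average conditional median, the average quantile treatment effect across strata, and coefficients from regressing cell quantiles on cell characteristics (Chamberlain, 1994; Chetverikov, Larsen, and Palmer, 2016). Each is a linear combination of many quantiles, each estimated from a small sample. This paper asks how precise a confidence interval (CI) for such a combination can be when its coverage may not rely on any assumption about the cell distributions.

With one cell, that requirement costs nothing to first order: the order statistic CI of Thompson (1936) is always valid and asymptotically efficient. Goldman and Kaplan (2017) prove high-order accuracy for the interpolated version of Hutson (1999) and apply it to small local samples. They also approximate the distribution of a linear combination of a fixed number of sample quantiles, which Goldman and Kaplan (2018) use for inference. Those approximations need smooth densities, and they do not let the number of quantiles grow.

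We characterize the cost for a growing number of cells. Let the cells have sizes $m_j$ and weights $\psi_j$, with total sample size $n$. Suppose each $m_j$ is at least a fixed power of $n$, and evaluate length over a sufficiently smooth class. Among CIs valid for all distributions, the minimax expected length then has exact order
$$\Big(\sum_j\frac{\psi_j^2}{m_j}\Big)^{1/2}+(\log n)^{-1/8}\Big(\sum_j\frac{|\psi_j|^{4/3}}{m_j}\Big)^{3/4}.$$
The length of the infeasible Wald interval, including its constant, is attainable exactly when the second term is negligible. For equal cells and weights, the boundary is at $n^{1/2}(\log n)^{1/4}$ cells.

The second term is not an estimation error. With enough smoothness, our point estimator is asymptotically normal and correctly centered well past that boundary. The second term is the price of verifying from the data that the bias is small.

The distribution-free CIs that we know for many quantiles project a joint confidence region, such as a Bonferroni box or the sign-based region of Chernozhukov, Hansen, and Jansson (2009). For an average over cells of size $m$, projecting a box or a chi-square ellipsoid gives length of order at least $m^{-1/2}$, however many cells there are. Below the boundary, our CI is shorter by a factor of order $\sqrt J$. Jang and Candès (2023) and Bugni, Canay, and Kim (2026) study a single local quantile, and Miller (2024) gives asymptotic CIs for a difference of two quantiles.

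A separate literature allows many cells but obtains only asymptotic coverage, under smoothness. Volgushev, Chao, and Cheng (2019) study averages of subsample quantile regressions. For the fixed effects model of Koenker (2004), Galvao, Gu, and Volgushev (2020) justify normal inference when $J(\log m)^2/m\to0$. Arellano, Higgins, and Weidner (2026) and Chiang and Wu (2026) treat the $1/m$ bias. These papers allow general regressors, which we do not. For contrasts of cell quantiles, our results give finite-sample coverage without smoothness, at no first-order cost, over a range containing $J(\log m)^2/m\to0$.

Several ingredients have precedents:

- Estimating a squared bias to build an honest confidence set follows Li (1989) and Robins and van der Vaart (2006). Lee and Barber (2021) use repeated covariate values in a related distribution-free problem.
- Logarithmic gains from unbiased estimation of polynomials appear in Lepski, Nemirovski, and Spokoiny (1999) and Vinayak et al. (2019).
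- Our $L$-statistic multiplies the weights of Kaigh and Lachenbruch (1982) by a polynomial. Its analysis uses the beta-binomial eigenvalues in Diaconis, Khare, and Saloff-Coste (2008).
- The lower bound uses the second moment method for mixtures (Ingster and Suslina, 2003).

The main new steps are an inequality bounding the bias of the $L$-statistic by an estimable measure of roughness, and a pair of mixtures showing that the resulting rate is optimal.

Section 2 develops the theory for one cell. Section 3 gives the CI and its optimality. Section 4 applies the results to conditional quantiles. All proofs are in the appendix.

Notationally, $\phi$ and $\Phi$ are the standard normal density and distribution function, $z_u=\Phi^{-1}(u)$, and $\asymp$ denotes equal order. We fix $p\in(0,1)$, $\alpha\in(0,1/2)$, an integer $r\ge2$, and $A\ge1$, and write $z=z_{1-\alpha/2}$. Positive constants $c,C$ depend only on these and may change between lines. In statements about smooth distributions they may also depend on the constants in Definition 1 and Assumption 3. "Large" means larger than such a constant.

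## 2 Order statistic theory for one cell

Let $Y_1,\ldots,Y_m$ be iid from an arbitrary distribution function $F$, with quantile function $Q(u)=\inf\{y:F(y)\ge u\}$ and order statistics $Y_{m:k}$. We write $Y_i=Q(U_i)$ with $U_i$ iid uniform. Let
$$\lambda=\log m,\quad h=(m\lambda)^{-1/2},\quad B=m^{-2/5},\quad \delta=m^{-3/5},$$
$$m'=\lfloor m/3\rfloor,\quad N=m'+1,\quad k_0=\lfloor m'p\rfloor,\quad d=\lfloor\lambda/100\rfloor .$$
Throughout this section $m$ is large. The following class is used only to evaluate precision.

**Definition 1 (smooth class).** $\mathcal F_r$ contains the distributions with $\mathbb E|Y-Q(p)|\le M$ such that, within distance $1/M$ of $Q(p)$, we have $f=F'\ge1/M$, $|F^{(k)}|\le M$ for $1\le k<r$, and $F^{(r-1)}$ is $M$-Lipschitz. The constant $M$ is fixed and large enough that every $N(a,1)$ belongs to $\mathcal F_r$.

### 2.1 The $L$-statistic

Let $U$ be the $(k_0+1)$th smallest of $U_1,\ldots,U_N$, and let $\kappa$ be its rank among all $m$ uniforms. Then $U$ has the $\mathrm{Beta}(k_0+1,N-k_0)$ density, denoted $\beta$. Given $U=u$, the variable $\kappa-k_0-1$ is $\mathrm{Binomial}(m-N,u)$.

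Let $P_0,P_1,\ldots$ be the orthonormal (Jacobi) polynomials for $\beta$. Let $H$ be the polynomial of degree less than $d$ with
$$\mathbb E[H(\kappa)\mid U=u]=\sum_{i<d}P_i(p)P_i(u).$$
Define
$$L=\sum_k w_kY_{m:k'},\qquad w_k=\mathbb P(\kappa=k)H(k),\tag{1}$$
where $k'$ is the integer in $[m(p-B/2),\,m(p+B/2)]$ nearest to $k$. The weights depend only on $m$ and $p$. Apart from the clipping of $k$ to $k'$, $L$ is unbiased for $Q(p)$ whenever $Q$ is a polynomial of degree less than $d$.

### 2.2 Two diagnostics

The first diagnostic is coarse. Let $k_\pm=\lfloor m(p\pm2B)\rfloor$ and $\hat s=m(Y_{m:k_+}-Y_{m:k_-})/(k_+-k_-)$. The sample *passes* if $\hat s>0$ and
$$\big|Y_{m:k}-Y_{m:k_-}-\hat s(k-k_-)/m\big|\le\hat s\delta\qquad\text{for all }k_-\le k\le k_+ .\tag{2}$$

The second diagnostic is meant to be pooled across cells. Take three disjoint blocks of $m'$ observations and let $t_0=\lfloor\sqrt m\rfloor$. Let $I=[Y^-,Y^+)$, where $Y^-$ and $Y^+$ are order statistics $k_0-t_0$ and $k_0+t_0+1$ of the first block. Let $\hat F_1,\hat F_2$ be the empirical distribution functions of the other two blocks. With $\hat h=|I|/\sqrt\lambda$ and $\gamma=1/(600A)$, define
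$$V=\int_{\hat hm^{-6A}}^{\hat h}\Big(\frac{\hat h}{\ell}\Big)^{\gamma}\int_I\Delta_\ell\hat F_1(y)\,\Delta_\ell\hat F_2(y)\,dy\,\frac{d\ell}{\ell^2},\tag{3}$$
and set $V=0$ if $|I|=0$. Here
$$\Delta_\ell G(y)=\sum_{i=0}^r(-1)^{r-i}\binom riG(y+i\ell)$$
is the $r$th difference. Given the first block, $V$ is unbiased for a nonnegative measure of the roughness of $F$ near $Q(p)$. It is invariant to increasing affine transformations of the data.

### 2.3 Bias is controlled by roughness

Let $s=[Q(p+B)-Q(p-B)]/(2B)$. Call $F$ *straight* if $s>0$ and
$$|Q(u)-Q(p)-s(u-p)|\le7s\delta\qquad\text{for }|u-p|\le B .$$
A straight distribution may have atoms and gaps. For straight $F$, let $\bar u$ be the point of $[p-B,p+B]$ nearest to $u$, and define the standardized quantile function
$$Q^\circ(u)=p+\frac{Q(\bar u)-Q(p)}{s}+u-\bar u .$$
Its distribution function is $F^\circ$, and
$$Q^\circ(p)=p,\qquad |Q^\circ(u)-u|\le7\delta,\qquad|F^\circ(u)-u|\le7\delta\qquad(0<u<1).\tag{4}$$

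Let $\mathbb G$ be the empirical distribution function of $U_1,\ldots,U_m$, and let $\zeta=p-\mathbb G(p)$. Let $U^\pm$ be the first-block uniform order statistics corresponding to $Y^\pm$. Define
$$\Omega_0=\big\{4\le\sqrt m\,(U^+-U^-)\le8,\ \ |U^\pm-p|\le B/4\big\},$$
$$\Omega=\Omega_0\cap\Big\{\sup_u|\mathbb G(u)-u|\le\frac B4,\ \ \sup_{|u-p|\le3B}|\mathbb G(u)-\mathbb G(p)-(u-p)|\le\frac\delta{10}\Big\}.$$
Finally, let $L^\circ$ be (1) computed from the $Q^\circ(U_i)$. Let $V^\circ$ be (3) computed from the same values and multiplied by the indicator of $\Omega_0$. These two variables are unobserved and serve only the analysis.

**Theorem 1.** *For large $m$, $\mathbb P(\Omega^c)\le Ce^{-cm^{1/5}}$ and the following hold.*

*(i) For every $F$, on $\Omega$ we have $Y_{m:k_-}\le Q(p)\le Y_{m:k_+}$. If $\Omega$ occurs and the sample passes, then $F$ is straight and $|s-\hat s|\le2m^{-1/5}\hat s$.*

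*(ii) Let $F$ be straight and $\mu=\mathbb EV^\circ\ge0$. On $\Omega$, $L-Q(p)=s(L^\circ-p)$ and $V=V^\circ$. Moreover,*
$$\operatorname{Var}(L^\circ-\zeta)\le Cm^{-1.18},\tag{5}$$
$$(\mathbb EL^\circ-p)^2\le C(\mu+m^{-A-1}),\tag{6}$$
$$\operatorname{Var}(V^\circ)\le Cm^{-3}\lambda^{-1/2}+Cm^{-1.09}\mu .\tag{7}$$

*(iii) If $F\in\mathcal F_r$, then $F$ is straight and $\mu\le Cm^{-r}\lambda^{1/2-r}$. On $\Omega$, the sample passes and $|\hat sf(Q(p))-1|\le Cm^{-1/5}$.*

The rate in the abstract comes from (6) and (7). With $J$ equal cells, the average of $\mu$ can be estimated to within about $(Jm^3\sqrt\lambda)^{-1/2}$. The average bias can therefore be certified down to the square root of that quantity.

## 3 Quantile inference: many cells

### 3.1 Setup

**Assumption 1.** Cell $j=1,\ldots,J$ contains $m_j$ iid observations from $F_j$, and the cells are independent.

Let $n=\sum_jm_j$ and $m_*=\min_jm_j$. The parameter is $\theta=\sum_j\psi_jQ_j(p)$, with known nonzero weights of either sign. Limits are taken along sequences of designs $(J,m_j,\psi_j)$ with $n\to\infty$.

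**Assumption 2.** $n\le m_*^A$.

**Assumption 3.** $\sum_jm_j^{3-2r}=O\big((\log n)^{2r-3/2}\big)$.

Assumption 3 is used only for upper bounds on length. It follows from Assumption 2 when $r\ge1+A/2$.

**Definition 2.** A possibly randomized interval $\mathcal C$ is *distribution-free* if $\mathbb P(\theta\in\mathcal C)\ge1-\alpha$ for all distributions $F_1,\ldots,F_J$ on the real line.

Let $v_j=|\psi_j|/\sqrt{m_j}$ and $K=\sqrt{\log n}$, and define
$$v=\Big(\sum_jv_j^2\Big)^{1/2},\qquad \rho=(\log n)^{-1/8}\Big(\sum_j\frac{|\psi_j|^{4/3}}{m_j}\Big)^{3/4},\qquad\Gamma=\frac\rho v .$$
Equivalently, $\rho^{4/3}=\sum_jv_j^{4/3}(m_jK)^{-1/3}$. When all $F_j\in\mathcal F_r$, the Wald interval with known densities has length $2z\sigma$, where
$$\sigma^2=p(1-p)\sum_j\frac{v_j^2}{f_j(Q_j(p))^2}\asymp v^2 .$$

### 3.2 The confidence interval

Compute $L_j$, $\hat s_j$, and $V_j$ in each cell. Let
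$$\hat\theta=\sum_j\psi_jL_j,\qquad\hat\sigma^2=p(1-p)\sum_jv_j^2\hat s_j^2,\qquad\bar s=\max_j\hat s_j,\qquad\bar\Gamma=\Gamma+m_*^{-0.01}.$$
Pool the roughness statistics as
$$T=\sum_j\tau_jm_jV_j,\qquad\tau_j=\min\Big\{1,\ \Gamma^{4/3}\big(m_jKv_j^2/v^2\big)^{1/3}\Big\}.$$

**Definition 3 (the interval $\hat{\mathcal C}$).** Let $C_0$ and $m_0$ be constants.

1. If $m_*\ge m_0$ and every cell passes (2), report
$$\hat\theta\pm\Big[z\hat\sigma+C_0\,\bar s\,v\,\big(\max\{T,0\}+\bar\Gamma+\bar\Gamma^2\big)^{1/2}\Big].\tag{8}$$
2. If $m_*\ge m_0$ and some cell fails, report the set of sums $\sum_j\psi_jq_j$ with each $q_j$ in its cell's interval $[Y_{m_j:k_-},Y_{m_j:k_+}]$.
3. If $m_*<m_0$, project in the same way the classical closed order statistic CIs of level $1-\alpha/J$, allowing infinite endpoints.

**Theorem 2.** *There are constants $C_0,m_0$, depending only on $(p,\alpha,r,A)$, such that the following hold under Assumptions 1 and 2.*

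*(i) $\hat{\mathcal C}$ is distribution-free for every such design.*

*(ii) Under Assumption 3, for large $n$ and all $F_1,\ldots,F_J\in\mathcal F_r$,*
$$\mathbb E\left|\frac{|\hat{\mathcal C}|}{2z\sigma}-1\right|\le C\big(\bar\Gamma^{1/2}+\bar\Gamma\big).$$

*(iii) If $r>A$, then $(\hat\theta-\theta)/\sigma$ converges in distribution to $N(0,1)$ uniformly over $F_1,\ldots,F_J\in\mathcal F_r$, whatever the size of $\Gamma$.*

The proof gives very large values of $C_0$ and $m_0$. The interval establishes what is attainable and is not proposed for routine use.

### 3.3 Optimal length

Let $\mathbb P_{\mathbf a}$ denote sampling from $F_j=N(a_j,1)$, $j=1,\ldots,J$. Infima below are over distribution-free intervals.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) For large $n$, $\ \inf_{\mathcal C}\sup_{\mathbf a}\mathbb E_{\mathbf a}|\mathcal C|\ge c(v+\rho)$.*

*(ii) If $\liminf\Gamma>0$, then for every finite $b$,*
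$$\liminf_{n\to\infty}\ \inf_{\mathcal C}\ \sup_{\mathbf a}\ \mathbb P_{\mathbf a}\big(|\mathcal C|\ge b(v+\rho)\big)>0 .$$

The proof adds a small ripple to each density at its quantile. Since a cell's location is uncertain at scale $m_j^{-1/2}$, a ripple of frequency $\sqrt{m_j\log n}$ leaves almost no first-order trace. The data then carry information about its energy but asymptotically none about its sign, and the sign determines which way the quantile moves.

Combining the two theorems gives the main result.

**Theorem 4.** *Let Assumptions 1–3 hold. Then*
$$\inf_{\mathcal C}\ \sup_{F_1,\ldots,F_J\in\mathcal F_r}\mathbb E|\mathcal C|\ \asymp\ v+\rho .$$
*Moreover, there are distribution-free intervals with $|\mathcal C|/(2z\sigma)\to1$ in probability, uniformly over $F_1,\ldots,F_J\in\mathcal F_r$, if and only if $\rho/v\to0$.*

## 4 Quantile inference: conditional

Suppose $(Y_i,X_i)$ are iid and the covariate space is partitioned in advance. Given the cell memberships, Assumption 1 holds with $F_j$ the law of $Y$ given that $X$ is in cell $j$. This is the local sample argument of Goldman and Kaplan (2017). The weights may depend on the cell counts. With discrete covariates, $\theta$ is a combination of conditional quantiles. With continuous covariates, it combines quantiles conditional on the cells, and smoothing bias relative to a pointwise target is a separate matter.

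Call a design *balanced* if $m_j\asymp m$ and $|\psi_j|\asymp1/J$ uniformly in $j$. Under Assumption 2,
$$v\asymp(Jm)^{-1/2},\qquad\rho\asymp J^{-1/4}m^{-3/4}(\log m)^{-1/8},\qquad\Gamma^4\asymp\frac J{m\sqrt{\log m}} .$$

**Corollary 5.** *Consider balanced designs satisfying Assumptions 1 and 2.*

*(i) For every $r\ge2$, the Wald length is attainable in the sense of Theorem 4 if and only if $J=o(m\sqrt{\log m})$.*

*(ii) If $J=O\big(m^{2r-3}(\log m)^{2r-3/2}\big)$, the minimax expected length over $\mathcal F_r$ has order*
$$(Jm)^{-1/2}+J^{-1/4}m^{-3/4}(\log m)^{-1/8}.$$

*(iii) Suppose the cells form treated–control pairs, all of size $m$, and $\theta$ is the average difference in $p$-quantiles. Parts (i) and (ii) remain true if coverage and length are considered only where this difference is the same in every pair.*

Part (iii) is the fixed effects quantile regression model with a binary regressor. Knowing that the effect is common changes neither the threshold nor the rate.

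## 5 Conclusion

With iid cells whose sizes are at least a power of $n$, distribution-free coverage for a linear combination of quantiles has no first-order cost at sufficiently smooth distributions, up to a sharp boundary. In balanced designs the boundary is $J\asymp m\sqrt{\log m}$. Past it, the optimal length falls like $J^{-1/4}$ rather than $J^{-1/2}$.

Practical constants and the exact constant at the boundary remain open. So do extensions to dependence within cells, continuous regressors within cells, and numbers of cells that grow faster than every power of the cell size.

## Appendix: Proofs and additional lemmas

### Lemma for the $L$-statistic weights

Write $\|g\|^2=\int g^2\beta$ and $\mathcal E(g)=\int u(1-u)g'(u)^2\beta(u)\,du$. Let $\Pi$ be the orthogonal projection in $L^2(\beta)$ onto polynomials of degree less than $d$.

We have $(\log\beta)'(u)=(k_0-m'u)/[u(1-u)]$ and $m\lambda h^2=1$. Together with Stirling's formula, this gives, for any fixed $C_1$,
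$$\beta(p)\asymp\sqrt m,\qquad|(\log\beta)'(u)|\le C/h\quad\text{for }|u-p|\le2C_1\lambda h,\tag{9}$$
where $C$ depends on $C_1$.

**Lemma 6.** *Fix an integer $R\ge1$, on which constants may depend. For large $m$, bounded measurable $G$, and $g\in C^\infty[0,1]$:*

*(i) $|G(p)-\Pi G(p)|^2\le3|G(p)-g(p)|^2+C\sqrt\lambda\,\big(\|G-g\|^2+h^{2R}\|g^{(R)}\|^2\big)$.*

*(ii) $\sum_kw_k\,\mathbb EG(U_{m:k})=\Pi G(p)$. In particular, $\sum_kw_k=1$ and $\sum_kw_kk/(m+1)=p$.*

*(iii) $\sum_k|w_k|\le m^{0.01}$ and $\sum_{k:\,k\ne k'}|w_k|\le Ce^{-cm^{1/5}}$.*

*Proof.* (i) The Jacobi equation is $-(u(1-u)\beta P_i')'=i(i+N)\beta P_i$, and the $P_i'$ are the orthogonal polynomials for the weight $u(1-u)\beta$ (Szegő, 1975, Ch. IV). Repeated integration by parts and Parseval's identity give, with $\hat g_i=\int gP_i\beta$,
$$\sum_i\hat g_i^2\prod_{t=0}^{R-1}(i-t)(i+N+t)=\int[u(1-u)]^R\,(g^{(R)})^2\beta .$$
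The case $R=1$ reads $\mathcal E(g)=\sum_i\hat g_i^2\,i(i+N)$. For $i\ge d\ge2R$, each factor $(i-t)(i+N+t)$ is at least $dN/2\asymp h^{-2}$. Hence
$$\|g-\Pi g\|^2+h^2\mathcal E(g-\Pi g)\le Ch^{2R}\|g^{(R)}\|^2 .$$

For any $C^1$ function $\varphi$, (9) gives
$$\varphi(p)^2\le\frac2h\int_p^{p+h}\varphi^2+2h\int_p^{p+h}\varphi'^2\le C\sqrt\lambda\,\big(\|\varphi\|^2+h^2\mathcal E(\varphi)\big).$$
If $\varphi$ is a polynomial of degree less than $d$, then $\mathcal E(\varphi)\le d(d+N)\|\varphi\|^2$, so
$$\varphi(p)^2\le C\sqrt\lambda\,\|\varphi\|^2 .\tag{10}$$
Apply these bounds to $G-\Pi G=(G-g)+(g-\Pi g)-\Pi(G-g)$.

(ii) The rank $\kappa$ is independent of the order statistics, and $U=U_{m:\kappa}$. The sum therefore equals $\mathbb E[H(\kappa)G(U)]$. Conditioning on $U$ gives $\Pi G(p)$.

(iii) Conditional expectation given $U$ maps a polynomial of degree $i<d$ in $\kappa$ to one of degree $i$ in $U$. It multiplies the leading coefficient by $\prod_{t<i}(m-N-t)$. In particular, $H$ exists and is unique.

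The adjoint map is conditional expectation given $\kappa$. It also preserves degree, since $\mathbb E[U^i\mid\kappa]=\prod_{t<i}(\kappa+t)/(m+1+t)$. The composition of the two maps is triangular, with eigenvalues
$$\prod_{t<i}\frac{m-N-t}{m+1+t}\ge2^{-i}.$$
Thus, using (10),
$$\mathbb EH(\kappa)^2\le2^d\sum_{i<d}P_i(p)^2\le C2^d\sqrt\lambda\le m^{0.02}.$$
The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, applied to the subsample and the full sample, gives $\mathbb P(|\kappa/m-p|>B/2)\le Ce^{-cm^{1/5}}$. Both claims follow by Cauchy–Schwarz. ∎

### Lemma for local polynomial approximation

We use Whitney's theorem with the averaged modulus of smoothness (DeVore and Lorentz, 1993, Ch. 6, §§4–5). For a bounded interval $D$ and $G\in L^2(D)$, the best $L^2$ approximation $S_D$ of degree less than $r$ satisfies
$$\int_D(G-S_D)^2\le\frac{C}{|D|}\int_0^{|D|/r}\int_{y,\,y+r\ell\in D}(\Delta_\ell G(y))^2\,dy\,d\ell .$$
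The next lemma is a standard Besov embedding, proved here for completeness.

**Lemma 7.** *If $G$ is continuous on a closed interval $D$ of length $4h$, then*
$$\inf_{\deg S<r}\ \sup_D|G-S|^2\le C\int_0^{2h}\Big(\frac h\ell\Big)^\gamma\int_{y,\,y+r\ell\in D}(\Delta_\ell G(y))^2\,dy\,\frac{d\ell}{\ell^2}.$$

*Proof.* Call the double integral $e^2$. For a dyadic subinterval $D'$ of $D$, Whitney's theorem gives
$$|D'|^{-1}\int_{D'}(G-S_{D'})^2\le C(|D'|/h)^\gamma e^2 .$$
Norms on polynomials of fixed degree are equivalent. So if $D''$ is a half of $D'$, then $\sup_{D''}|S_{D'}-S_{D''}|\le C(|D'|/h)^{\gamma/2}e$. Sum this geometric series along dyadic intervals shrinking to a point $y$. The values $S_{D'}(y)$ converge to $G(y)$ by continuity. ∎

### Proof of Theorem 1

**Probability of $\Omega$.** The two conditions involving $B/4$ follow from the DKW inequality, since $mB^2=m^{1/5}$. The spacing $U^+-U^-$ is $\mathrm{Beta}(2t_0+1,m'-2t_0)$, with mean $(6+o(1))m^{-1/2}$. A binomial Chernoff bound shows that its condition fails with probability at most $Ce^{-c\sqrt m}$. For the last condition, apply Bernstein's inequality on a grid of mesh $\delta/40$ and use monotonicity between grid points. The exponent has order $m\delta^2/B=m^{1/5}$.

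On $\Omega$, since $\mathbb G(U_{m:k})=k/m$,
$$|U_{m:k}-k/m-\zeta|\le\delta/10\qquad(k_-\le k\le k_+).\tag{11}$$

**Part (i).** On $\Omega$, $U_{m:k_-}<p-B$ and $U_{m:k_+}>p+B$, which gives the first claim.

Suppose the sample also passes. For $|u-p|\le B$, choose $k$ with $U_{m:k}\le u\le U_{m:k+1}$, so that $Y_{m:k}\le Q(u)\le Y_{m:k+1}$. By (2) and (11),
$$\big|Q(u)-Y_{m:k_-}-\hat s(u-\zeta-k_-/m)\big|\le\hat s(\delta+\delta/10+1/m)\le2\hat s\delta .$$
Taking $u=p\pm B$ gives $|s-\hat s|\le2\hat s\delta/B=2m^{-1/5}\hat s$. Then $|Q(u)-Q(p)-s(u-p)|\le6\hat s\delta\le7s\delta$, so $F$ is straight.

**Part (ii): identities and (5).** On $\Omega$, every $U_{m:k'}$ lies in $[p-B,p+B]$. Since the weights sum to one, $L-Q(p)=s(L^\circ-p)$.

On $\Omega_0$, (4) shows that the standardized sample has $\hat h\in[3h,9h]$. It also shows that (3) evaluates the empirical distribution functions only on $[p-B/2,p+B/2]$. For $y$ in that interval, $Q^\circ(U_i)\le y$ if and only if $Y_i\le Q(p)+s(y-p)$. Affine invariance gives $V=V^\circ$.

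By (4), (11), and Lemma 6(ii)–(iii), on $\Omega$ we have $|L^\circ-p-\zeta|\le C\delta m^{0.01}=Cm^{-0.59}$. Off $\Omega$ the same difference is at most $Cm^{0.01}$. This proves (5).

In the proofs of (6) and (7), write $Q,F$ for $Q^\circ,F^\circ$, with all statistics computed from the standardized sample.

**Part (ii): proof of (6).** Let $x_i=p+ih$ for integers $i$. Call $i$ *inner* if $|i|\le i_0=\lceil C_1\lambda\rceil$. By the DKW inequality, we can fix $C_1$ so that
$$\mathbb P(|U-p|\ge i_0h)\le m^{-2A-1}.\tag{12}$$
For inner $i$, define
$$e_i^2=\int_{9hm^{-6A}}^{3h}\Big(\frac h\ell\Big)^\gamma\int_{x_i-3h}^{x_i+3h}(\Delta_\ell F(y))^2\,dy\,\frac{d\ell}{\ell^2}.$$

*Step 1: $\mu$ controls the $e_i$.* Let $b_k(u)$ be the $\mathrm{Binomial}(m',u)$ probabilities, so $\beta=Nb_{k_0}$. For $0\le t\le t_0$, the ratio $b_{k_0+t}(u)b_{k_0-t}(u)/b_{k_0}(u)^2$ does not depend on $u$ and is at least $e^{-Ct^2/m}\ge c$. By the arithmetic–geometric mean inequality,
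$$\mathbb P(y\in I)=\sum_{|t|\le t_0}b_{k_0+t}(F(y))\ge cm^{-1/2}\beta(F(y)).$$

For inner $i$ and $|y-x_i|\le3h$, (4) and (9) give $\beta(F(y))\asymp\beta(x_i)\ge m^{-C}$. Subtracting $\mathbb P(\Omega_0^c)$ therefore leaves $\mathbb P(y\in I,\Omega_0)\ge cm^{-1/2}\beta(x_i)$.

Given the first block, the product $\Delta_\ell\hat F_1\Delta_\ell\hat F_2$ has mean $(\Delta_\ell F)^2$. The intervals $[x_i-3h,x_i+3h]$ have bounded overlap, so
$$\sum_{i\text{ inner}}\beta(x_i)e_i^2\le C\sqrt m\,\mu .\tag{13}$$

*Step 2: $F$ is locally close to a polynomial.* Fix an inner $i$. Let $\ell_*=hm^{-A}$, and let $F_*(y)$ be the average of $F$ over $[y,y+\ell_*]$. Apply Lemma 7 to $F_*$ on $D=[x_i-2h,x_i+2h]$.

By Jensen's inequality, the steps $\ell\ge9hm^{-6A}$ contribute at most $e_i^2$. For smaller steps, use $|\Delta_\ell F_*|\le C\ell/\ell_*$. They contribute at most $Cm^{-4A+0.01}\le Cm^{-2A-1}$.

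Let $S$ be the best uniform approximation of $F_*$ on $D$ of degree less than $r$, with error $\varepsilon$. The identity function is a competitor, so by (4),
$$\varepsilon\le\min\big\{8\delta,\ C(e_i+m^{-A-1/2})\big\}.$$

*Step 3: $Q$ is locally close to a polynomial.* We have $|S(y)-y|\le16\delta$ on $D$. Markov's polynomial inequality gives $|S'-1|\le C\delta/h\le m^{-1/11}$ there.

For $|u-x_i|\le h$, the map $y\mapsto u-S(y)+y$ is thus a contraction of $D$ into itself, with fixed point $S^{-1}(u)$. Start from $y=u$ and iterate $\lceil11A\rceil$ times. The result is a polynomial $g_i(u)$ of degree less than $R=r^{\lceil11A\rceil}+1$, within $4hm^{-A}$ of $S^{-1}(u)$.

Since $F(y)\le F_*(y)\le F(y+\ell_*)$ and $S'\ge1/2$,
$$S^{-1}(u)-2\varepsilon\le Q(u)\le S^{-1}(u)+2\varepsilon+\ell_* .$$
Consequently,
$$\eta_i:=\sup_{|u-x_i|\le h}|Q(u)-g_i(u)|\le C\min\big\{\delta,\ e_i+m^{-A-1/2}\big\}.\tag{14}$$

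*Step 4: gluing.* For indices that are not inner, put $g_i(u)=u$ and $\eta_i=7\delta$. Take a smooth partition of unity $\varphi_i(u)=\varphi((u-x_i)/h)$, with $\varphi$ supported in $[-1,1]$, and let $g=\sum_i\varphi_ig_i$.

On $[x_i,x_{i+1}]$ we have $g=g_i+\varphi_{i+1}(g_{i+1}-g_i)$. The polynomial $g_{i+1}-g_i$ has degree less than $R$ and is bounded there by $\eta_i+\eta_{i+1}$. Markov's inequality and the product rule give
$$|Q-g|+h^R|g^{(R)}|\le C(\eta_i+\eta_{i+1})\quad\text{on }[x_i,x_{i+1}]\cap(0,1).$$
Square this and integrate against $\beta$. By (9), $h\sum_{i\text{ inner}}\beta(x_i)\le C$. Using (9), (12)–(14), and $h\sqrt m=\lambda^{-1/2}$, we obtain
$$\|Q-g\|^2+h^{2R}\|g^{(R)}\|^2\le C\lambda^{-1/2}\mu+Cm^{-2A-1}.$$
Also, $|Q(p)-g(p)|^2\le\eta_0^2\le C(\mu+m^{-2A-1})$, because $\beta(p)\asymp\sqrt m$.

Lemma 6(i) now gives $(p-\Pi Q(p))^2\le C(\mu+m^{-A-1})$. By Lemma 6(ii)–(iii), $|\mathbb EL^\circ-\Pi Q(p)|\le Ce^{-cm^{1/5}}$. This proves (6).

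**Part (ii): proof of (7).** Condition on a first block in $\Omega_0$. Write (3) as $\langle\hat F_1,\hat F_2\rangle$, a positive semidefinite bilinear form. It is a two-sample $U$-statistic with mean $\langle F,F\rangle$ and kernel
$$\Xi(x,x')=\big\langle1_{[x,\infty)},1_{[x',\infty)}\big\rangle .$$

The function $\Delta_\ell1_{[x,\infty)}(y)$ is bounded by $2^r$ and vanishes unless $y<x\le y+r\ell$. Hence
$$|\Xi(x,x')|\le C\min\big\{m^{0.01},(h/|x-x'|)^\gamma\big\}.$$
Also, $\Xi(x,x')$ vanishes unless $|x-x'|\le9rh$ and $x\in I+[0,9rh]$. By (4), the latter set has $F$-probability at most $Cm^{-1/2}$, and an interval of length $t\ge\delta$ has probability at most $Ct$.

Split $|x-x'|$ into $[0,\delta]$ and dyadic ranges above $\delta$. Since $2\gamma<1$,
$$\int\Xi(x,x')^2\,dF(x')\le C(\delta m^{0.02}+h)\le Ch .$$
Thus $\iint\Xi^2\,dF\,dF\le Chm^{-1/2}=Cm^{-1}\lambda^{-1/2}$. By Cauchy–Schwarz for the bilinear form,
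$$\int\langle1_{[x,\infty)},F\rangle^2\,dF(x)\le\langle F,F\rangle\int\Xi(x,x)\,dF(x)\le Cm^{-0.49}\langle F,F\rangle .$$
The Hoeffding decomposition bounds the conditional variance by $Cm^{-3}\lambda^{-1/2}+Cm^{-1.49}\langle F,F\rangle$.

It remains to bound the variance of the conditional mean. Because $\Delta_\ell$ annihilates linear functions, $|\Delta_\ell F|\le C\delta$ on $I$. The support property above gives $\int_I|\Delta_\ell F|\le C\ell m^{-1/2}$. Hence
$$0\le\langle F,F\rangle\le C\delta m^{-1/2}m^{0.01}=Cm^{-1.09}.$$
The variance of $1_{\Omega_0}\langle F,F\rangle$ is therefore at most $Cm^{-1.09}\mu$. This proves (7).

**Part (iii).** Return to the original $F$ and $Q$, and let $s_0=1/f(Q(p))$. For $|u-p|\le3B$,
$$Q(u)=Q(p)+s_0(u-p)+O(B^2),\qquad B^2=o(\delta).$$
So $F$ is straight, with $s=s_0+O(B)$. On $\Omega$, (11) shows that for $k_-\le k\le k_+$, $Y_{m:k}$ is within $s_0\delta/9$ of a linear function of $k/m$ with slope $s_0$. This gives (2) and the bound on $\hat s$.

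Finally, $|\Delta_\ell F^\circ|\le C\ell^r$ on the range used in $V^\circ$. Hence $\mu\le Cm^{-1/2}h^{2r-1}=Cm^{-r}\lambda^{1/2-r}$. ∎

### Proof of Theorem 2

**Part (i).** If $m_*<m_0$, coverage follows from Bonferroni's inequality. Otherwise, let $\Omega_*$ be the event that $\Omega$ occurs in every cell. By Assumption 2,
$$\mathbb P(\Omega_*^c)\le Cm_*^Ae^{-cm_*^{1/5}}.$$
On $\Omega_*$, the projection interval in Definition 3(2) covers $\theta$. If some $F_j$ is not straight, that interval is always the one reported on $\Omega_*$, by Theorem 1(i). Coverage then holds for large $m_0$.

Suppose instead that every $F_j$ is straight. On $\Omega_*$, we have $\hat\theta-\theta=W_1+W_2+W_3$, where
$$W_1=\sum_j\psi_js_j\zeta_j,\qquad W_2=\sum_j\psi_js_j(L_j^\circ-\mathbb EL_j^\circ-\zeta_j),\qquad W_3=\sum_j\psi_js_j(\mathbb EL_j^\circ-p).$$
Let $\sigma_s^2=\operatorname{Var}(W_1)=p(1-p)\sum_jv_j^2s_j^2$, and let $\epsilon=\min\{1,\bar\Gamma\}\ge m_*^{-0.01}$.

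*The random terms.* $W_1$ is a sum of independent centered variables, each bounded by $C\sigma_s/\sqrt{m_*}$. By the Berry–Esseen theorem, for some $c_\alpha>0$,
$$\mathbb P\big(|W_1|>(z+\epsilon)\sigma_s\big)\le\alpha-2c_\alpha\epsilon+Cm_*^{-1/2}.$$
By (5) and Chebyshev's inequality, $\mathbb P(|W_2|>\epsilon\sigma_s)\le Cm_*^{-0.16}$.

*The bias.* The definition of $\tau_j$ gives
$$\sum_j\frac{v_j^2}{\tau_j}\le2v^2,\qquad\sum_j\frac{\tau_j^2}{m_jK}\le\Gamma^4 .\tag{15}$$
Let $T^\circ=\sum_j\tau_jm_jV_j^\circ$ and $\nu=\mathbb ET^\circ$. Assumption 2 gives $\sum_jm_j^{-A}\le m_*^{-1}$. By (6), (15), and Cauchy–Schwarz,
$$|W_3|\le C\sum_jv_js_j\big(\sqrt{m_j\mu_j}+m_j^{-A/2}\big)\le Cv\,\big(\sqrt\nu+m_*^{-1/2}\big)\max_js_j .\tag{16}$$
Since $\log m_j\asymp K^2$ and $\tau_j\le1$, (7) and (15) give
$$\operatorname{Var}(T^\circ)\le C\Gamma^4+Cm_*^{-0.09}\nu .\tag{17}$$
By Chebyshev's inequality, with probability at least $1-c_\alpha\epsilon$,
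$$\nu\le T^\circ+C\Gamma^2\epsilon^{-1/2}+\nu/2+Cm_*^{-0.09}\epsilon^{-1}.$$
On this event, $\nu\le2T^\circ+C(\bar\Gamma+\bar\Gamma^2)$.

*Conclusion.* The exceptional events, including $\Omega_*^c$, have total probability at most $\alpha-c_\alpha\epsilon+Cm_*^{-0.16}$. This is at most $\alpha$ for large $m_0$.

Outside them, suppose all cells pass. Then $T=T^\circ$ and $s_j\le(1+2m_*^{-1/5})\hat s_j$. Since $\hat\sigma\le\bar sv$ and $\epsilon\le\bar\Gamma^{1/2}$,
$$|\hat\theta-\theta|\le(z+2\epsilon)\sigma_s+|W_3|\le z\hat\sigma+C\bar sv\big(\max\{T,0\}+\bar\Gamma+\bar\Gamma^2\big)^{1/2}.$$
Take $C_0$ to be this $C$. If some cell fails, the projection interval covers.

**Part (ii).** By Theorem 1(iii), all cells are straight. On $\Omega_*$ they all pass, $\bar s\le C$, and $|\hat\sigma/\sigma-1|\le Cm_*^{-1/5}$. By (15), Cauchy–Schwarz, and Assumption 3,
$$\nu\le C\sum_j\tau_jm_j^{1-r}K^{1-2r}\le C\Gamma^2\Big(K^{3-4r}\sum_jm_j^{3-2r}\Big)^{1/2}\le C\Gamma^2 .$$
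With (17), this gives $\mathbb E|T^\circ|\le C\bar\Gamma^2$. Jensen's inequality applied to (8) proves the bound for the expectation over $\Omega_*$.

For the complement, let $Z_j=Y_{m_j:k_+}-Y_{m_j:k_-}$ in cell $j$. The bound $|V_j|\le Cm_j^{0.01}$ holds for every sample, by the support property of $\Delta_\ell1_{[x,\infty)}$. Hölder's inequality gives $\Gamma\le J^{1/4}$. Hence $|\hat{\mathcal C}|\le vn^C\sum_jZ_j$ always.

The first moment bound in Definition 1 gives
$$\mathbb P\big(|Y_{m_j:k_\pm}-Q_j(p)|>t\big)\le2^{m_j}(M/t)^{cm_j}\qquad(t>M),$$
so $\mathbb EZ_j^2\le C$. By Cauchy–Schwarz, the contribution of $\Omega_*^c$ is smaller than any power of $1/n$.

**Part (iii).** $W_1/\sigma$ is asymptotically standard normal, and $W_2/\sigma\to0$ in probability, both uniformly. The first inequality in (16) and Theorem 1(iii) give
$$|W_3|/\sigma\le C\Big(\sum_jm_j\mu_j+m_*^{-1}\Big)^{1/2}\le C\big(nm_*^{-r}+m_*^{-1}\big)^{1/2}\to0 .\qquad∎$$

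### Lemma for proving Theorem 3

Fix a smooth probability density $\chi$ with compact support in $(1,2)$, and let $g_0(y)=\int\sin(ty)\chi(t)\,dt$. This is an odd Schwartz function with $|g_0|\le1$ and $\int_{-\infty}^0g_0=-\int t^{-1}\chi(t)\,dt<0$.

For a cell of size $m$, let $\omega=\sqrt{6m\log n}$ and $g(y)=g_0(\omega(y-z_p))$. For real $a$ and complex $w$, the Gaussian characteristic function gives
$$\Big|\int\phi(y-w)g(y-a)\,dy\Big|\le\exp\big(-\omega^2/2+2\omega|\operatorname{Im}w|\big).\tag{18}$$

For $0<\eta\le1/4$, define densities $f^\pm=\phi\,(1\pm\eta g)/c_\pm$. By (18), $|c_\pm-1|\le e^{-\omega^2/2}$. As $\omega\to\infty$,
$$\omega\int_{-\infty}^{z_p}\phi g\to\phi(z_p)\int_{-\infty}^0g_0<0 .$$
Since $f^\pm\le1$ and $|c_\pm-1|\le\eta e^{-\omega^2/2}$, the $p$-quantiles $q^\pm$ of $f^\pm$ satisfy, for large $n$,
$$q^+\ge z_p+c\eta/\omega,\qquad q^-\le z_p-c\eta/\omega .\tag{19}$$

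Draw $a\sim N(0,1/m)$ and let $Y_1,\ldots,Y_m$ equal $a$ plus iid noise. Write $\mathsf P^0$ for the law of the data when the noise has density $\phi$, and $\mathsf P^\pm$ when it has density $f^\pm$. Let $\Lambda^\pm=d\mathsf P^\pm/d\mathsf P^0$.

**Lemma 8.** *Suppose $\iota=m\eta^2/\omega\le1$, and $m,n$ are large. There is a number $\Upsilon$ with $|\Upsilon|\le C\iota^2/K$ such that, for all signs $e,e'\in\{+,-\}$,*
$$\mathsf E^0\big[\Lambda^e\Lambda^{e'}\big]=1+\Upsilon+O\big(\iota^3/K+mn^{-3}+\exp(-m/2)\big).$$

*Proof.* Under $\mathsf P^0$, the posterior of $a$ is $N(\bar Y/2,\,1/(2m))$, and
$$\Lambda^\pm=c_\pm^{-m}\,\mathsf E^0\Big[\prod_t\big(1\pm\eta g(Y_t-a)\big)\,\Big|\,Y\Big].$$
Let $a'$ be an independent draw from this posterior, so that $a-a'\sim N(0,1/m)$. Up to a factor $1+O(m\exp(-m))$, the required moment is $\mathbb E\prod_tG(Y_t)$, where
$$G(y)=\big(1+e\eta g(y-a)\big)\big(1+e'\eta g(y-a')\big).$$

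Completing the square shows that, given $(a,a')$, the vector $Y$ has density
$$\sqrt{3/2}\,\exp\big(-m(\bar y-\bar a)^2/4\big)\prod_t\phi(y_t-\bar a),\qquad\bar a=2(a+a')/3 .$$
A Gaussian integral shows that this equals $\mathbb E_\xi\prod_t\phi(y_t-\bar a-\mathrm i\xi)$, with $\xi\sim N(0,1/(3m))$. We have $|\phi(y-\mathrm i\xi)|=\phi(y)\exp(\xi^2/2)$ and $\mathbb E\exp(m\xi^2/2)<\infty$. Fubini's theorem therefore gives
$$\mathbb E\prod_tG(Y_t)=\mathbb E\Big(\int\phi(y-\bar a-\mathrm i\xi)G(y)\,dy\Big)^m .\tag{20}$$
The event $|\xi|>1$ contributes at most $C(1+\eta)^{2m}\exp(-m)\le C\exp(-m/2)$.

On $|\xi|\le1$, (18) shows that the inner integral is $1+ee'\eta^2Z+O(\exp(-m))$, where
$$Z=\int\phi(y-\bar a-\mathrm i\xi)\,g(y-a)g(y-a')\,dy .$$
Let $\vartheta(t)=\int|g_0(y)g_0(y+t)|\,dy$, which is bounded and integrable, and let $\vartheta_*=\vartheta(\omega(a-a'))$. Then $|Z|\le\vartheta_*/\omega$ on this event, and $\mathbb E\vartheta_*^2\le C\sqrt m/\omega\le C/K$. The $m$th power in (20) equals
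$$1+ee'm\eta^2Z+\binom m2\eta^4Z^2+O\big(\iota^3\vartheta_*^2+m\exp(-m)\big).$$
Set $\Upsilon=\binom m2\eta^4\,\mathbb E[Z^2;|\xi|\le1]$. It does not depend on the signs and satisfies the stated bound.

For the linear term, restoring the event $|\xi|>1$ changes the expectation of $Z$ by $O(\exp(-m))$. The representation behind (20) then gives
$$\mathbb EZ=\mathbb E\big[g(Y_1-a)g(Y_1-a')\big]=\mathbb E\Big[\big(\mathbb E[g(Y_1-a)\mid Y]\big)^2\Big]\le\exp\big(-\omega^2/(2m)\big)=n^{-3}.$$
The inequality holds because $g$ is an average of sines of frequency at least $\omega$, and the posterior is normal with variance $1/(2m)$. ∎

### Proof of Theorem 3

**Part (ii).** Let $\pi_j=v_j^{4/3}(m_jK)^{-1/3}/\rho^{4/3}$, so $\sum_j\pi_j=1$. Fix $x>0$, and choose $\eta_j$ so that $\iota_j=x^2\sqrt{K\pi_j}$.

We have $\pi_j\le\Gamma^{-4/3}(m_jK)^{-1/3}$. Since $\liminf\Gamma>0$, Assumption 2 implies $\max_j\iota_j\to0$ and $\max_j\eta_j\to0$. Also,
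$$\sum_j\iota_j^2/K=x^4,\qquad\sum_j\iota_j^3/K\to0,\qquad\sum_j|\psi_j|\eta_j/\omega_j=6^{-1/4}x\rho .$$

Let $\mathbf P^0$ be the product over cells of the laws $\mathsf P^0$. Let $\mathbf P^\pm$ be the product in which cell $j$ uses the sign $\pm\operatorname{sgn}\psi_j$, and let $\boldsymbol\Lambda^\pm=d\mathbf P^\pm/d\mathbf P^0$.

The remainders in Lemma 8 sum to $o(1)$. So for all signs, $\mathbf E^0[\boldsymbol\Lambda^e\boldsymbol\Lambda^{e'}]=\prod_j(1+\Upsilon_j)+o(1)$. Consequently,
$$\mathbf E^0(\boldsymbol\Lambda^+)^2\le\exp(Cx^4)+o(1),\qquad\mathbf E^0(\boldsymbol\Lambda^+-\boldsymbol\Lambda^-)^2\to0 .\tag{21}$$
In particular, the total variation distance between $\mathbf P^+$ and $\mathbf P^-$ tends to zero.

Let $\theta_0=z_p\sum_j\psi_j$. By (19), the parameter is at least $\theta_0+\sum_j\psi_ja_j+cx\rho$ in the mixture $\mathbf P^+$. It is at most $\theta_0+\sum_j\psi_ja_j-cx\rho$ in the mixture $\mathbf P^-$. In both, $\sum_j\psi_ja_j\sim N(0,v^2)$.

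Choose $t$ with $1-\Phi(t)=(1-2\alpha)/8$. A distribution-free interval covers at every value of $\mathbf a$, so each of
$$\mathbf P^+(\sup\mathcal C\ge\theta_0+cx\rho-tv),\qquad\mathbf P^-(\inf\mathcal C\le\theta_0-cx\rho+tv)$$
is at least $1-\alpha-(1-2\alpha)/8$. Transferring the second event to $\mathbf P^+$ gives, for large $n$ and uniformly in $\mathcal C$,
$$\mathbf P^+\big(|\mathcal C|\ge2cx\rho-2tv\big)\ge(1-2\alpha)/2 .$$

By Cauchy–Schwarz and (21), this event has $\mathbf P^0$-probability at least $c\exp(-Cx^4)$. Since $\liminf\Gamma>0$, we can fix $x$ so that $2cx\rho-2tv\ge b(v+\rho)$ for large $n$. The law $\mathbf P^0$ is a mixture of the $\mathbb P_{\mathbf a}$, which proves (ii).

**Part (i).** For designs with $\Gamma\ge1$, apply the preceding argument with $b=1$.

For designs with $\Gamma<1$, compare $\mathbf a=0$ with $a_j=t\psi_j/(m_jv)$, where $t=1-2\alpha$. The parameters differ by $tv$, and the total variation distance is $2\Phi(t/2)-1\le t/2$. Hence
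$$\mathbb P_0(|\mathcal C|\ge tv)\ge1-2\alpha-t/2=t/2 .$$
The claim follows because $v\ge(v+\rho)/2$. ∎

### Proof of Theorem 4

Theorem 2(ii) gives $\mathbb E|\hat{\mathcal C}|\le Cv(1+\Gamma)$, and Theorem 3(i) gives the matching lower bound.

If $\Gamma\to0$, Theorem 2(ii) gives the Wald length. Otherwise, pass to a subsequence on which $\Gamma$ is bounded away from zero. Since $\sigma\asymp v$, Theorem 3(ii) with large $b$ rules out uniform convergence of $|\mathcal C|/(2z\sigma)$ to one. ∎

### Proof of Corollary 5

In a balanced design, Assumption 3 is the condition in part (ii). For every $r\ge2$, it is implied by $J=o(m\sqrt{\log m})$. Theorem 3 does not use it. Parts (i) and (ii) follow as in the proof of Theorem 4.

For part (iii), the upper bounds carry over. The lower bound of order $v$ follows from the two-point argument above, shifting all treated cells by the same small multiple of $v$.

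For the remaining lower bounds, suppose $\liminf\Gamma>0$. Give each treated cell one extra observation, which the interval ignores. For each pair, independently draw a location $a\sim N(0,1)$ and let the controls be $N(a,1)$. Let the treated observations be $a$ plus noise with density $\phi$, $f^+$, or $f^-$. Here $f^\pm$ are constructed for size $m+1$, with the same $\iota=x^2\sqrt{K/J}$ in every pair.

Given the controls, $a$ is normal with variance $1/(m+1)$. After subtracting its conditional mean, the treated data have exactly the laws in Lemma 8, so (21) holds. In each of the three mixtures, the quantile difference is the same nonrandom number in every pair. By (19), it is zero, at least $cx\rho$, and at most $-cx\rho$, respectively. The rest of the proof of Theorem 3 applies unchanged. ∎
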